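# Eigenvalue Calibration via the Semidefinite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest eigenvalue of a density matrix built from semantic embeddings serves as a confidence score for large language models (LLMs). Gruber, Walha, Bach, and Buettner (2026) proved the central calibration inequality for this score by averaging conditional distributions and applying the conditional Jensen inequality to the spectral norm. We prove their theorem in full from two basic facts: the tower property, and the fact that an average of positive semi-definite matrices is positive semi-definite. The proof expresses the calibration gap through a single matrix identity, which also determines the cases of equality. We include direct proofs of their theorems on entropy–risk convergence and on recalibration.

## 1 Introduction

A confidence score for an LLM is useful only if it agrees with the outcomes it describes. Recent uncertainty measures use the spectrum of a matrix that records the semantic similarity of sampled answers (Nikitin et al., 2024). Gruber et al. (2026) developed a calibration theory for such spectra. Its central theorem, the eigenvalue calibration inequality, says that a calibrated answer distribution gives a calibrated density matrix. Once inputs are grouped by the largest predicted eigenvalue alone, however, this eigenvalue is only an upper bound for its target.

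The original proof, which is the only one we know, has two stages. The first takes a conditional expectation of a random probability measure and exchanges it with an integral. The second combines convexity of the spectral norm with the conditional Jensen inequality for random matrices, a step the authors trace to Gruber (2024, Theorem 1). That proof is not long, but the theorem needs none of these tools.

In this paper, we read the statement $\lambda_{\max}(M)\le t$ as the linear matrix inequality $tI-M\succeq0$. As a motivating example, take all questions on which a model reports confidence $0.8$. Every matrix $M$ predicted in this group satisfies $0.8I-M\succeq0$, and hence so does their average. Under calibration, this average is the target matrix of the group. The general proof is the same argument with a conditional expectation as the average.

Our **contributions** are the following:

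- We prove the eigenvalue calibration inequality, with no added assumptions, from one matrix identity in Section 3.
- We derive the other two theorems of Gruber et al. (2026) without using their lemmas in Sections 3 and 4. These proofs streamline known arguments.
- We characterize equality, and identify all continuous confidence scores that obey the same inequality, in Section 5.

## 2 Background

We first fix the setting and then recall the two facts on which the proof rests. Throughout, $X$ is an input, $Y$ is its target answer, and $e$ is a semantic embedding with values in the unit sphere $S_n\subset\mathbb R^n$. We write $\mathbf Y:=e(Y)$. All maps are measurable, and relations between random variables hold almost surely (a.s.).

**Calibration.** A model $f$ that maps inputs to answer distributions is **canonically calibrated** if $f(X)$ is the conditional distribution of $Y$ given $f(X)$ (Vaicenavicius et al., 2019). Equivalently, for every bounded function $g$,

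$$
\mathbb E[g(Y)\mid f(X)]=\mathbb E_{a\sim f(X)}[g(a)]. \tag{1}
$$

**Density matrices and eigenvalues.** For a symmetric matrix $A$, we write $A\succeq0$ if $A$ is positive semi-definite (p.s.d.). The set $\mathbb H_n^\Delta$ of **density matrices** consists of the symmetric p.s.d. $n\times n$ matrices of trace one. The **conditional density matrix** of the target given a random variable $V$ is

$$
\mathbb D_{\mathbf Y\mid V}:=\mathbb E[\mathbf Y\mathbf Y^\top\mid V].
$$

**Conditional expectations.** Let $A$ be a bounded random symmetric matrix. The **tower property** states that $\mathbb E[A\mid V]=\mathbb E[\mathbb E[A\mid U]\mid V]$ whenever $V$ is a function of $U$. The second fact is **positivity**:

$$
A\succeq0\quad\Longrightarrow\quad\mathbb E[A\mid V]\succeq0. \tag{2}
$$

Indeed, $v^\top\mathbb E[A\mid V]v=\mathbb E[v^\top Av\mid V]\ge0$ holds outside a single null set for all $v\in\mathbb Q^n$, and then for all $v\in\mathbb R^n$ by continuity. Positivity is a standard tool for random matrices (see, e.g., Tropp, 2012). It is also the reason why $\mathbb D_{\mathbf Y\mid V}$ is a density matrix in the first place.

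## 3 Eigenvalue Calibration

We adopt the definitions of Gruber et al. (2026).

> **LLMs as density matrix predictors.** A density matrix predictor is a map $d$ from inputs to $\mathbb H_n^\Delta$. The predictor associated with an LLM $f$ is
> $$d(x):=\mathbb E_{a\sim f(x)}[e(a)e(a)^\top].$$

**Definition 1 (Matrix and Eigenvalue Calibration).** Put $\Lambda_X:=\lambda_{\max}(d(X))$. The predictor $d$ is **matrix calibrated** if $\mathbb D_{\mathbf Y\mid d(X)}=d(X)$. It is **eigenvalue calibrated** if $\lambda_{\max}(\mathbb D_{\mathbf Y\mid\Lambda_X})=\Lambda_X$.

The main theorem relates these notions.

**Theorem 1 (Eigenvalue Calibration Inequality; Gruber et al., 2026).** *The predictor associated with a canonically calibrated LLM is matrix calibrated. Every matrix calibrated predictor $d$ satisfies*

$$
\lambda_{\max}(\mathbb D_{\mathbf Y\mid d(X)})=\Lambda_X
\qquad\text{and}\qquad
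\lambda_{\max}(\mathbb D_{\mathbf Y\mid\Lambda_X})\le\Lambda_X .
$$

Appendix A.1 contains the proof. The first claim is the usual tower property argument for passing between notions of calibration (see, e.g., Resin et al., 2026). We apply it to the bounded matrix $\mathbf Y\mathbf Y^\top$, so no random measure has to be averaged. The inequality is read off from

$$
\underbrace{\Lambda_XI-\mathbb D_{\mathbf Y\mid\Lambda_X}}_{\text{Calibration gap}}
=\mathbb E\big[\,\underbrace{\Lambda_XI-d(X)}_{\succeq\,0}\;\big|\;\Lambda_X\big]. \tag{3}
$$

In particular, no nonlinear function is moved across an expectation.

We next turn to entropy and risk. A **proper matrix score** is a map $\mathbf S\colon\mathbb H_n^\Delta\to\mathbb R^{n\times n}$ whose divergence

$$
D_{\mathbf S}(A,B):=\operatorname{tr}[\mathbf S(B)A]-H_{\mathbf S}(A),
\qquad H_{\mathbf S}(A):=\operatorname{tr}[\mathbf S(A)A],
$$

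is nonnegative. Such scores also appear in quantum information elicitation (Frongillo, 2022). The function $H_{\mathbf S}$ is the **entropy**, and $\mathcal R_{\mathbf S}(d):=\mathbb E[\mathbf Y^\top\mathbf S(d(X))\mathbf Y]$ is the **risk**.

**Theorem 2 (Entropy–Risk Convergence; Gruber et al., 2026).** *Suppose that predictors $d_k$ converge pointwise to a matrix calibrated predictor $d$. For every continuous proper matrix score $\mathbf S$,*

$$
\mathbb E[H_{\mathbf S}(d_k(X))]-\mathcal R_{\mathbf S}(d_k)\longrightarrow0 .
$$

The proof in Appendix A.2 condenses the original argument into one application of bounded convergence.

## 4 Optimising Matrix Calibration

For distribution predictors, an injective recalibration map changes the risk and the calibration error by the same amount (Gruber and Buettner, 2022). The matrix version concerns the **calibration error**

$$
\operatorname{Cal}_{\mathbf S}(d):=\mathbb E\big[D_{\mathbf S}(\mathbb D_{\mathbf Y\mid d(X)},d(X))\big].
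$$

As in the original proof, the integrals defining the risks and calibration errors are assumed finite.

**Theorem 3 (Calibration Optimization via Risk; Gruber et al., 2026).** *For every proper matrix score $\mathbf S$, predictor $d$, and injective Borel map $h\colon\mathbb H_n^\Delta\to\mathbb H_n^\Delta$,*

$$
\mathcal R_{\mathbf S}(h\circ d)-\mathcal R_{\mathbf S}(d)
=\operatorname{Cal}_{\mathbf S}(h\circ d)-\operatorname{Cal}_{\mathbf S}(d).
$$

The proof in Appendix A.3 needs no sharpness or noise term. It uses the classical two-term split into calibration and refinement (DeGroot and Fienberg, 1983; Bröcker, 2009), which here follows directly from the definition of $D_{\mathbf S}$.

The theorem applies to matrix temperature scaling, $h_\alpha(M):=M^\alpha/\operatorname{tr}M^\alpha$ with $\alpha>0$. The normalizing constants cancel under composition, so $h_\beta\circ h_\alpha=h_{\alpha\beta}$. Hence $h_\alpha$ has the continuous inverse $h_{1/\alpha}$.

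## 5 Reliability Diagrams for Eigenvalues

The population reliability diagram for eigenvalue calibration plots $\lambda_{\max}(\mathbb D_{\mathbf Y\mid\Lambda_X})$ against $\Lambda_X$. By Theorem 1, the curve of a matrix calibrated predictor lies on or below the diagonal. Equation (3) tells us when it lies on the diagonal.

**Proposition 1 (Equality).** *A matrix calibrated predictor $d$ is eigenvalue calibrated if and only if there is a measurable map $u\colon[0,1]\to S_n$ with*

$$
d(X)\,u(\Lambda_X)=\Lambda_X\,u(\Lambda_X).
$$

The proof is in Appendix A.4. In words, predictions with the same confidence must share a leading eigenvector.

Even a perfect model can fail this condition. Take $n$ equally likely questions whose correct answers have orthonormal embeddings, and a model that answers each correctly with certainty. Then $\Lambda_X=1$ and $\mathbb D_{\mathbf Y\mid\Lambda_X}=I/n$, so the gap takes its largest possible value, $1-1/n$. This example parallels one for the variance by Jung et al. (2021). It reflects the non-convex level sets of eigenvalues noted by Frongillo (2022).

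Our proof of Theorem 1 uses only that the condition $\lambda_{\max}\le t$ survives averaging. The argument therefore extends to **quasi-convex** scores, meaning those whose sublevel sets are convex. For such scores Jensen's inequality fails in general.

**Proposition 2 (General Confidence Scores).** *For a continuous function $\varphi\colon\mathbb H_n^\Delta\to\mathbb R$, the inequality*

$$
\varphi(\mathbb D_{\mathbf Y\mid\varphi(d(X))})\le\varphi(d(X)) \tag{4}
$$

*holds for all distributions of $(X,\mathbf Y)$ and all matrix calibrated $d$ if and only if $\varphi$ is quasi-convex.*

The proof is in Appendix A.5. Sufficiency is a conditional form of the familiar bound $\varphi(\mathbb E A)\le\operatorname{ess\,sup}\varphi(A)$ for quasi-convex functions (see Barron et al., 2001). Necessity adapts the two-point construction of Noarov and Roth (2023), who relate exact calibration to convex level sets.

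## 6 Conclusion

The eigenvalue calibration inequality follows by averaging the matrix inequality $\Lambda_XI-d(X)\succeq0$ at a fixed confidence level. The same computation shows that, under matrix calibration, a gap in the reliability diagram arises exactly when equally confident predictions have no common leading semantic direction.

## References

- E. N. Barron, R. R. Jensen, and C. Y. Wang. Lower semicontinuity of $L^\infty$ functionals. *Annales de l'Institut Henri Poincaré C*, 18(4):495–517, 2001.
- J. Bröcker. Reliability, sufficiency, and the decomposition of proper scores. *Quarterly Journal of the Royal Meteorological Society*, 135:1512–1519, 2009.
- M. H. DeGroot and S. E. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 32:12–22, 1983.
- R. Frongillo. Quantum information elicitation. arXiv:2203.07469, 2022.
- S. G. Gruber. *A Novel Framework for Uncertainty Quantification via Proper Scores for Classification and Beyond*. PhD thesis, Goethe University Frankfurt, 2024. arXiv:2508.18001.
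- S. G. Gruber and F. Buettner. Better uncertainty calibration via proper scores for classification and beyond. *NeurIPS*, 2022.
- S. G. Gruber, N. Walha, F. Bach, and F. Buettner. Eigenvalue calibration for semantic embeddings of large language models. *UAI*, 2026. arXiv:2607.08377.
- C. Jung, C. Lee, M. Pai, A. Roth, and R. Vohra. Moment multicalibration for uncertainty estimation. *COLT*, 2021.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- A. Nikitin, J. Kossen, Y. Gal, and P. Marttinen. Kernel language entropy: Fine-grained uncertainty quantification for LLMs from semantic similarities. *NeurIPS*, 2024.
- G. Noarov and A. Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.
- J. Resin, L. Yang, and T. Gneiting. Hierarchies of calibration: Classification meets regression. arXiv:2606.03245, 2026.
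- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
- J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll, and T. B. Schön. Evaluating model calibration in classification. *AISTATS*, 2019.

## Appendix A: Missing Proofs

We abbreviate $M:=d(X)$ and $\Lambda:=\Lambda_X$. The proof of the main theorem in A.1 is independent of the remaining subsections.

### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *Canonical calibration implies $\mathbb D_{\mathbf Y\mid M}=M$. This identity in turn implies $\lambda_{\max}(\mathbb D_{\mathbf Y\mid M})=\Lambda$ and $\lambda_{\max}(\mathbb D_{\mathbf Y\mid\Lambda})\le\Lambda$.*

*Proof.* Under canonical calibration, (1) applied to the entries of $ee^\top$ gives $\mathbb E[\mathbf Y\mathbf Y^\top\mid f(X)]=M$. Since $M$ is a function of $f(X)$, the tower property yields $\mathbb D_{\mathbf Y\mid M}=\mathbb E[M\mid M]=M$.

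Now assume only that $\mathbb D_{\mathbf Y\mid M}=M$. Taking $\lambda_{\max}$ of both sides gives the equality. Since $\Lambda$ is a function of $M$, the tower property yields $\mathbb D_{\mathbf Y\mid\Lambda}=\mathbb E[M\mid\Lambda]$. As $\Lambda I-M\succeq0$, positivity (2) gives

$$
\Lambda I-\mathbb D_{\mathbf Y\mid\Lambda}=\mathbb E[\Lambda I-M\mid\Lambda]\succeq0 .
$$

Thus no eigenvalue of $\mathbb D_{\mathbf Y\mid\Lambda}$ exceeds $\Lambda$. ∎

### A.2 Proof of Theorem 2

**Theorem 2 (restated).** *If $d_k\to d$ pointwise, $d$ is matrix calibrated, and $\mathbf S$ is continuous, then $\mathbb E[H_{\mathbf S}(d_k(X))]-\mathcal R_{\mathbf S}(d_k)\to0$.*

*Proof.* Put $M_k:=d_k(X)$. The continuous map $\mathbf S$ is bounded on the compact set $\mathbb H_n^\Delta$. By bounded convergence,

$$
\mathbb E[H_{\mathbf S}(M_k)]-\mathcal R_{\mathbf S}(d_k)
=\mathbb E\operatorname{tr}\big[\mathbf S(M_k)(M_k-\mathbf Y\mathbf Y^\top)\big]
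\longrightarrow\mathbb E\operatorname{tr}\big[\mathbf S(M)(M-\mathbf Y\mathbf Y^\top)\big].
$$

The limit is zero because $\mathbb E[M-\mathbf Y\mathbf Y^\top\mid M]=0$. ∎

### A.3 Proof of Theorem 3

**Theorem 3 (restated).** *For an injective Borel map $h$, the difference $\mathcal R_{\mathbf S}-\operatorname{Cal}_{\mathbf S}$ takes the same value at $d$ and at $h\circ d$.*

*Proof.* Put $T:=\mathbb D_{\mathbf Y\mid M}$. On each event $\{\|\mathbf S(M)\|\le k\}$ we may pull $\mathbf S(M)$ out of a conditional expectation given $M$. These events cover the sample space, so

$$
\mathbb E[\mathbf Y^\top\mathbf S(M)\mathbf Y\mid M]=\operatorname{tr}[\mathbf S(M)T]=D_{\mathbf S}(T,M)+H_{\mathbf S}(T).
$$

Hence $\mathcal R_{\mathbf S}(d)-\operatorname{Cal}_{\mathbf S}(d)=\mathbb E[H_{\mathbf S}(T)]$. This depends on $d$ only through the $\sigma$-algebra $\sigma(M)$.

It remains to check that $\sigma(h(M))=\sigma(M)$. This is immediate if $h$ has a measurable inverse, as temperature scaling does. In general, an injective Borel map between Polish spaces sends Borel sets to Borel sets (Lusin–Souslin; Kechris, 1995, Corollary 15.2). Thus $\{M\in B\}=\{h(M)\in h(B)\}$ belongs to $\sigma(h(M))$ for every Borel set $B$. The reverse inclusion holds because $h$ is Borel. ∎

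### A.4 Proof of Proposition 1

**Proposition 1 (restated).** *Under matrix calibration, $\lambda_{\max}(\mathbb D_{\mathbf Y\mid\Lambda})=\Lambda$ if and only if $MU=\Lambda U$ for some unit vector $U=u(\Lambda)$.*

*Proof.* Put $G:=\Lambda I-\mathbb D_{\mathbf Y\mid\Lambda}\succeq0$. Eigenvalue calibration means that $G$ is a.s. singular.

This holds if and only if $GU=0$ for some unit vector $U$ that is a measurable function of $\Lambda$. To obtain such a $U$ from a singular $G$, normalize the first nonzero column of $\lim_{k\to\infty}(I+kG)^{-1}$, the orthogonal projector onto $\ker G$.

For any unit vector $U=u(\Lambda)$, Equation (3) gives

$$
\mathbb E[U^\top GU]=\mathbb E[U^\top(\Lambda I-M)U].
$$

Both matrices are p.s.d., so the left side vanishes exactly when $GU=0$ a.s., and the right side vanishes exactly when $MU=\Lambda U$ a.s. ∎

### A.5 Proof of Proposition 2

**Proposition 2 (restated).** *A continuous $\varphi$ satisfies (4) for all distributions and all matrix calibrated predictors if and only if it is quasi-convex.*

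*Proof.* Let $\varphi$ be quasi-convex, let $d$ be matrix calibrated, and put $\Phi:=\varphi(M)$. The tower property gives $\mathbb D_{\mathbf Y\mid\Phi}=\mathbb E[M\mid\Phi]$.

For rational $q$, the set $\{\varphi\le q\}$ is closed and convex. It is therefore the intersection of countably many sets $\{\ell\ge0\}$ with $\ell$ affine. For each such $\ell$, conditioning $\mathbf 1_{\{\Phi\le q\}}\ell(M)\ge0$ on $\Phi$ gives

$$
\mathbf 1_{\{\Phi\le q\}}\,\ell(\mathbb D_{\mathbf Y\mid\Phi})\ge0 .
$$

So, outside a single null set, $\Phi\le q$ implies $\varphi(\mathbb D_{\mathbf Y\mid\Phi})\le q$ for every rational $q$. This proves (4).

Conversely, suppose that $\{\varphi\le t\}$ is not convex for some $t$. Then a segment with endpoints in this set contains a point $C$ with $\varphi(C)>t$. By the intermediate value theorem, the segment contains points $A_1$ and $A_2$ on opposite sides of $C$ with $\varphi(A_1)=\varphi(A_2)=t$. Write $C=pA_1+(1-p)A_2$.

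Let $X$ equal $1$ with probability $p$ and $2$ otherwise, and set $d(i):=A_i$. Given $X=i$, draw $\mathbf Y$ from an orthonormal eigenbasis of $A_i$, using the eigenvalues as probabilities. Then $\mathbb E[\mathbf Y\mathbf Y^\top\mid X]=d(X)$, so $d$ is matrix calibrated. However, $\Phi=t$ is constant, and so $\varphi(\mathbb D_{\mathbf Y\mid\Phi})=\varphi(C)>t$, which violates (4). ∎
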